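\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\newcommand{\im}{\mathrm{i}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\proof}{\noindent{\bf Proof.}\ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
{\LARGE\bf The Distribution and Quantiles of Functionals of}\\[1ex]
{\LARGE\bf Weighted Empirical Distributions to Any Order,}\\[1ex]
{\LARGE\bf without Cram\'er's Condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}
{\bf Abstract:}~~We prove that the Edgeworth-Cornish-Fisher expansions for a smooth
functional of a weighted empirical distribution are valid to an order governed by the
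weights. The observations are independent and may have different distributions, provided
that some of these overlap. They may be lattice, and the derivatives of the functional
need only be measurable functions with enough moments.

Suppose that the $i$th of $n$ weights is proportional to $w(i/n)$, where the $k$th
derivative of $w$ is not identically zero. Then the expansions with $2k$ correction
terms have error $O(n^{-k-1/2})$, and this exponent is best possible. For smooth $w$ and
identically distributed observations, the third order expansions hold with error
$O(n^{-3/2})$ for all regular functionals and distributions exactly when $w$ is not
constant. The expansions of all orders hold exactly when $w$ is not a polynomial. We also
treat irregular weights, and show that a trend in the distributions can take the place of
the weights. Examples include Kendall's tau, the Studentized mean, $L$-estimates and the
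sample variance.

\section{Introduction and Summary}

Withers and Nadarajah (2010), following Withers (1983), computed the cumulant
coefficients in the third order expansions for a smooth functional of a weighted
empirical distribution, allowing the observations to have different distributions.
Their expansions are formal. No bound for the remainder is proved, and the stated error
$O(n^{-3/2})$ cannot hold for all weights, since the unweighted mean of Bernoulli
observations has atoms of size $n^{-1/2}$. Here we show that variation in the weights
is enough to secure this error, and that suitable weights secure every higher order.

Rigorous expansions for nonlinear estimates usually rest on Cram\'er's condition, that
the modulus of a characteristic function stays away from 1 at high frequencies.
Bhattacharya and Ghosh (1978) and Bai and Rao (1991) obtained all orders in this way for
functions of finitely many sample means. Less is known for general functionals.
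Callaert, Janssen and Veraverbeke (1980) and Bickel, G\"otze and van Zwet (1986) reached
the error $o(n^{-1})$ for $U$-statistics of degree two, under Cram\'er's condition and a
further condition on the kernel. For symmetric statistics, Bentkus, G\"otze and van Zwet
(1997) obtained $O(n^{-1})$, and showed that Cram\'er's condition for the linear part does
not give more. Bloznelis and G\"otze (2022) obtained $O(n^{-1-\nu})$, for a small
$\nu>0$, by adding a condition on the quadratic part. The high order expansions of
G\"otze (1989) require a derivative of order at least two to have a smooth law under the
Gaussian limit. He and Lam (2021) knew of no general high order theorem for von Mises
functionals, and had to assume the expansion that they needed.

That unequal weights can replace Cram\'er's condition is an idea of Albers, Bickel and
van Zwet (1976), who used it for weighted sums of Bernoulli variables. It was developed
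for linear rank statistics by van Zwet (1982) and Schneller (1989), and for regression
$M$-estimates by Karabulut and Lahiri (1997). These are the closest results known to us.
They concern particular statistics and at most two correction terms.

Our main result, Theorem \ref{main}, gives $2k$ correction terms with the sharp error
$O(n^{-k-1/2})$, for every $k\geq1$ and for general functionals. It needs no Cram\'er or
non-lattice condition, no condition on the rank of the second derivative, and no
continuity of the derivatives in their arguments. It does ask for more moments than the
results just cited, and it does not cover identically distributed observations with equal
weights.

The difficulty is that at high frequencies the nonlinear terms are not small, and they
can create lattice structure of their own. We arrange some of the observations at the
vertices of $k$-dimensional cubes and exchange them by reflecting the cubes. Differencing
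once in each of the $k$ directions leaves a sum of independent terms and a nonlinear part
that {\it is} small. The differencing inequality is that of Weyl's method for exponential
sums, in the form used by G\"otze (1979) and Babai, Nisan and Szegedy (1992).

Section 2 states the results. Section 3 shows that they are sharp and applies them to
three classes of functionals. Section 4 deals with a trend in the distributions.
Appendix A defines the polynomials in the expansions, and Appendix B contains the proofs.

Let $X_1,\ldots,X_n$ be independent in $R^s$ with distributions $F_1,\ldots,F_n$, and let
$w_1,\ldots,w_n$ be real weights with sum $n$. All of these, and the functional $T$, may
depend on $n$. With $\delta_x$ the unit mass at $x$, set
\[
\widehat F=n^{-1}\sum_{i=1}^n w_i\delta_{X_i},\qquad F=n^{-1}\sum_{i=1}^n w_iF_i .
\]
Let $T_F(x_1,\ldots,x_r)$ be the $r$th von Mises derivative of $T$ at $F$, a symmetric
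measurable function. For signed measures $G_1,\ldots,G_r$ write
\[
T[G_1,\ldots,G_r]=\int T_F(x_1,\ldots,x_r)\,dG_1(x_1)\cdots dG_r(x_r).
\]
The von Mises expansion of $T(\widehat F)$, cut off at degree $d$, is
\[
\widehat\theta_d=T(F)+\sum_{r=1}^d T_{(r)}/r!,\qquad
T_{(r)}=T[\widehat F-F,\ldots,\widehat F-F].
\]
We study the distribution $P_n(x)=P(Y_n\leq x)$ of
\[
Y_n=(n/a_{21})^{1/2}\{T(\widehat F)-T(F)\},\qquad
a_{21}=n^{-1}\sum_{i=1}^n w_i^2\,\var\,T_F(X_i).
\]
We write $\|\cdot\|_p$ for the $L^p$ norm, and $\Phi$, $\phi$ for the standard normal
distribution and density.

\section{Cumulant and Distribution Expansions for Estimates}

Fix positive integers $k,d,p$ and constants $B,\beta>0$. The first two conditions say
what we mean by a smooth functional.
\begin{description}
\item[(C1)] $|w_i|\leq B$, $a_{21}\geq\beta$, and
$\|T_F(X_1^*,\ldots,X_r^*)\|_p\leq B$ for $r\leq d$. Here each $X_j^*$ is any member of
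the sample or of an independent copy of the sample, with repetitions and several copies
allowed.
\item[(C2)] $P(|T(\widehat F)-\widehat\theta_d|>Bn^{-k-1})\leq Bn^{-k-1/2}$.
\end{description}

We first give the cumulant coefficients of all orders. For $b\geq2$ define the signed
measure $K_b$ on $(R^s)^b$ by
\[
\int f_1(x_1)\cdots f_b(x_b)\,dK_b
=n^{-1}\sum_{i=1}^n w_i^b\,\kappa(f_1(X_i),\ldots,f_b(X_i))
\]
for bounded measurable $f_j$, where $\kappa$ is the joint cumulant. Given
$q=(q_1,\ldots,q_r)$, set out $|q|=q_1+\cdots+q_r$ variables in rows of lengths
$q_1,\ldots,q_r$. A {\it diagram} is a partition $\pi$ of these variables into $|\pi|$
blocks, each of size at least two. It is {\it connected} if the rows cannot be split into
two nonempty groups with no block meeting both. Apply $T_F$ to each row, multiply, and
integrate each block of size $b$ against $K_b$. Call the result $[q,\pi]$.

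\begin{theorem}\label{cum}
Under (C1), for $r\leq p$, the cumulants of $\widehat\theta_d$ are the finite sums
\begin{equation}\label{arj}
\kappa_r(\widehat\theta_d-T(F))=\sum_{j\geq\max(1,r-1)}a_{rj}n^{-j},\qquad
a_{rj}=\sum_{q\in\{1,\ldots,d\}^r}\ \sum_\pi\frac{[q,\pi]}{q_1!\cdots q_r!},
\end{equation}
where $\pi$ runs over the connected diagrams with $|q|-|\pi|=j$. Each $a_{rj}$ is bounded
in terms of $r,d,B$, and is the same for all $d\geq2j-r+1$.
\end{theorem}

This is an application of the method of Leonov and Shiryaev (1959). For identically
distributed observations the orders of magnitude are in Bhattacharya and Puri (1983).
For example, $a_{11}=\int T_F(x,y)\,dK_2/2$ and
\[
a_{32}=\int T_F(x)T_F(y)T_F(z)\,dK_3
+3\int T_F(x)T_F(y)T_F(x',y')\,dK_2(x,x')\,dK_2(y,y'),
\]
as in Withers and Nadarajah (2010).

The next two conditions concern a subset $J$ of the observations.
\begin{description}
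\item[(C3)] One of the following holds.

(a) $J=\{i:i/n\in I\}$ for an interval $I\subset[0,1]$ of length at least $\beta$, and
$w_i=w(i/n)$ for $i\in J$. Here $w\in C^k(I)$ satisfies $|w^{(j)}|\leq B$ for $j\leq k$,
and $|w^{(k)}|\geq\beta$.

(b) $k=1$, $|J|\geq\beta n$, and $|w_i-w_j|\geq\beta/n$ for distinct $i,j\in J$.
\item[(C4)] For any $2^k$ indices in $J$ there is a probability measure $\nu$ such that
$F_i\geq\beta\nu$ for each of these indices, and the influence function $T_F(x)$ has
variance at least $\beta$ under $\nu$.
\end{description}
Condition (C3)(b) is a non-clustering condition of the kind introduced by Albers, Bickel
and van Zwet (1976). For identically distributed observations, (C4) says only that the
variance of the influence function is bounded away from zero.

Let $h_r,g_r$ be the polynomials of Appendix A formed from (\ref{arj}), and set
\[
\Psi_\ell(x)=\Phi(x)-\phi(x)\sum_{r=1}^{\ell}n^{-r/2}h_r(x).
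\]

\begin{theorem}\label{main}
Let $k\geq1$, $d\geq2k+1$ and $p=(k+1)(2^{k+3}+36d+60)$. Under (C1)--(C4),
\begin{equation}\label{edge}
\sup_x|P_n(x)-\Psi_{2k}(x)|\leq Cn^{-k-1/2},
\end{equation}
where $C$ depends only on $k,d,B,\beta$. For each $x_0>0$ and all $n\geq n_0$,
\begin{equation}\label{cf}
\sup_{|x|\leq x_0}\Big|P_n^{-1}(\Phi(x))-x-\sum_{r=1}^{2k}n^{-r/2}g_r(x)\Big|
\leq C'n^{-k-1/2},
\end{equation}
where $C'$ and $n_0$ depend only on $k,d,B,\beta,x_0$.
\end{theorem}

We have not tried to minimize $p$. The case $k=1$ proves the third order expansions of
Withers and Nadarajah (2010), for example for the weights $2i/(n+1)$ of Chernoff and Zacks
(1964). Quadratic weights give the error $O(n^{-5/2})$, and weights proportional to
$e^{i/n}$ give every order.

\begin{note}\rm
Given (C1), condition (C4) holds, after decreasing $\beta$, if the $F_i$ with $i\in J$ are
within a small enough total variation distance $\epsilon$ of one another and
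$\var\,T_F(X_i)\geq c>0$ for $i\in J$. Indeed the minimum $\nu'$ of $2^k$ of them has mass
at least $1-2^k\epsilon$. The Cauchy-Schwarz inequality and the fourth moment bound give
\[
\iint\{T_F(x)-T_F(y)\}^2d\nu'(x)d\nu'(y)\geq2c-O(\epsilon^{1/2}),
\]
and we normalize $\nu'$. So Poisson or binomial observations with a continuously varying
mean are allowed: take $I$ short.
\end{note}

For smooth weight functions the theorem leads to necessary and sufficient conditions.
Let $w\in C^\infty[0,1]$ have nonzero integral, and take $w_i$ proportional to $w(i/n)$.
Let the $X_i$ have a fixed common distribution $F$. Call $(T,F)$ {\it regular} if
$\var\,T_F(X_1)>0$ and for each $k$ there is a $d\geq2k+1$ for which (C1) and (C2) hold
for large $n$, with $p$ as in Theorem \ref{main} and constants free of $n$. Put
$e_{n\ell}=\sup_x|P_n(x)-\Psi_\ell(x)|$.

\begin{corollary}\label{iff}
(i) $e_{n2}=O(n^{-3/2})$ for all regular $(T,F)$ if and only if $w$ is not constant.

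\noindent(ii) $e_{n\ell}=O(n^{-(\ell+1)/2})$ for all $\ell$ and all regular $(T,F)$ if and
only if $w$ is not a polynomial.

\noindent(iii) If $w$ is a polynomial of degree $k\geq1$, then $e_{n,2k}=O(n^{-k-1/2})$
for all regular $(T,F)$. If its coefficients are rational, there is a regular $(T,F)$ for
which no continuous approximation to $P_n$ has error of smaller order.
\end{corollary}

The positive statements follow from Theorem \ref{main}. Indeed (C3)(a) holds for large
$n$ on a suitable interval whenever $w^{(k)}\not\equiv0$, and $h_r\phi$ is bounded, so
surplus terms can be dropped. The negative statements are proved in Example \ref{mean}.

\section{Four Examples}

\begin{example}\label{mean}\rm
{\bf The mean.} Let $T(G)=\int x\,dG(x)$, and let $X_i$ be 0 or 1 with equal
probabilities. Then $Y_n$ has mean 0 and variance 1, so $P(|Y_n|\leq2)\geq3/4$.

Suppose that $w$ is a polynomial of degree $k\geq0$ with rational coefficients. Then
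$n^k\sum w(i/n)X_i$ is a multiple of a fixed rational number. So $Y_n$ lies on a lattice
of span at least $cn^{-k-1/2}$, and has an atom of mass at least $c'n^{-k-1/2}$. No
continuous function is uniformly closer to $P_n$ than half of this mass. The quantile
function has jumps at least as large as the span. Hence the exponents in (\ref{edge}) and
(\ref{cf}) cannot be improved. The case $k=0$ is that of equal weights.

If $w$ is any real polynomial of degree $k$, then $Y_n$ is a function of the integers
$\sum_i i^jX_i$, $0\leq j\leq k$. So it takes $O(n^{(k+1)(k+2)/2})$ values, and has an
atom too heavy for the expansions of all orders to hold.

Finally, (C4) cannot be dropped. Take $w(t)=e^t$ and replace $X_i$ by $X_i/w_i$. Then
(C1)--(C3) hold for every $k$, but $Y_n$ is a standardized binomial variable.
\end{example}

\begin{example}\label{poly}\rm
{\bf Polynomial functionals.} Let $T(G)=\int H\,dG^{\otimes b}$ for a symmetric measurable
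kernel $H$ of $b$ variables. For $r\leq b$,
\[
T_F(x_1,\ldots,x_r)=\frac{b!}{(b-r)!}\int H\;d(\delta_{x_1}-F)\cdots
d(\delta_{x_r}-F)\,dF^{\otimes(b-r)},
\]
and the higher derivatives vanish. So $T(\widehat F)=\widehat\theta_d$ for $d\geq b$. The
moment bound in (C1) follows from the same bound for $H$, by the inequalities of Minkowski
and Jensen. This covers central moments, Gini's mean difference, and Kendall's tau with or
without ties. Such estimates are in general not functions of finitely many sample means,
and the last has a discontinuous kernel.
\end{example}

\begin{example}\rm
{\bf Functions of polynomial functionals.} Let $T(G)=f(S(G))$, where $S$ is a vector of
functionals as in Example \ref{poly}, whose kernels have bounded moments of every order.
Take $d=4k+3$, and suppose that the first $d+1$ derivatives of $f$ are bounded on a ball
of fixed radius about $S(F)$. By the chain rule, the derivatives of $T$ are sums of
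products of derivatives of $S$, which gives the moment bound in (C1).

By (\ref{mom}) below, $\|S_{(r)}\|_p=O(n^{-r/2})$. So outside an event of probability
$O(n^{-p/4})$ we have $|S_{(r)}|\leq n^{-r/4}$ for all $r$. Then, for large $n$,
\[
y\mapsto T(F+y(\widehat F-F))=f\Big(S(F)+\sum_r y^rS_{(r)}/r!\Big)
\]
has $(d+1)$th derivative $O(n^{-(d+1)/4})$ on $[0,1]$, and Taylor's theorem gives (C2).
This covers the Studentized mean $\{\mu(G)-\mu(F)\}/\sigma(G)$, the coefficient of
variation, the correlation and the Gini index, when their denominators at $F$ are bounded
away from zero.
\end{example}

\begin{example}\rm
{\bf $L$-estimates.} Take $s=1$ and identify measures with their distribution functions.
Let $T(G)=\int\{1(y\geq0)-\Lambda(G(y))\}dy$, where $\Lambda(0)=0$, $\Lambda(1)=1$, and
each derivative of $\Lambda$ is bounded on $R$. Suppose that the weights and the moments
of the $X_i$ are bounded. Then
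\[
T_F(x_1,\ldots,x_r)=-\int\Lambda^{(r)}(F(y))\prod_{j=1}^r\{1(x_j\leq y)-F(y)\}\,dy
=O(1+|x_1|),
\]
and $|T(\widehat F)-\widehat\theta_d|\leq C\int|\widehat F(y)-F(y)|^{d+1}dy$. By the
Marcinkiewicz-Zygmund inequality, the integrand has mean at most
$Cn^{-(d+3)/2}\sum_iF_i(y)\{1-F_i(y)\}$. So the integral has mean $O(n^{-(d+1)/2})$, and
Markov's inequality gives (C2) with $d=4k+3$.
\end{example}

\section{Smoothing by a Trend in the Distributions}

Condition (C4) can fail in regression models with discrete errors, since the $F_i$ may be
mutually singular. In such models the trend can itself do the smoothing. Suppose that
$w_i=w(i/n)$ and $X_i=\xi(i/n,V_i)$ for all $i$, where $V_1,V_2,\ldots$ are independent
and identically distributed, and $w,\xi$ are measurable. Set
\[
\Gamma_r(t_1,\ldots,t_r;v_1,\ldots,v_r)
=w(t_1)\cdots w(t_r)\,T_F(\xi(t_1,v_1),\ldots,\xi(t_r,v_r)).
\]
\begin{description}
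\item[(C5)] For $r\leq d$, $\Gamma_r$ is of class $C^k$ in $(t_1,\ldots,t_r)\in[0,1]^r$.
Its $k$th order partial derivatives in these variables, evaluated at
$(V_{i_1},\ldots,V_{i_r})$, have $L^p$ norm at most $B$, for all times and all indices.
There are an interval $I\subset[0,1]$ of length $\beta$ and a function $f$ with
$\var\,f(V_1)=1$ such that
$\mathrm{cov}(f(V_1),\partial_t^k\Gamma_1(t;V_1))\geq\beta$ for $t\in I$.
\end{description}

\begin{theorem}\label{trend}
In this model, Theorem \ref{main} holds with (C5) in place of (C3) and (C4).
\end{theorem}

\begin{example}\rm
{\bf The unweighted variance.} Take $w\equiv1$ and $X_i=\sigma(i/n)V_i$, with $\sigma$
smooth and positive. Suppose that $V_1$ has all moments, $EV_1=0$ and $\var\,V_1^2>0$. For
$T=\mu_2$, the variance,
\[
\Gamma_1=\sigma(t)^2v^2-\mu_2(F),\qquad\Gamma_2=-2\sigma(t_1)\sigma(t_2)v_1v_2,
\]
and $\Gamma_r=0$ for $r>2$. So (C5) holds, with $f(v)$ a multiple of $v^2$, whenever
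$(\sigma^2)^{(k)}\not\equiv0$. If $\sigma^2$ is not a polynomial, the expansions for the
ordinary sample variance hold to every order, even if $V_1$ takes only three values.
\end{example}

\appendix
\section*{Appendix A: The Edgeworth and Cornish-Fisher Polynomials}
\stepcounter{section}

We use the construction of Withers (1984). Put $A_{rj}=a_{21}^{-r/2}a_{rj}$, and define
polynomials $\widetilde P_l$ by the formal identity
\begin{equation}\label{formal}
\exp\Big\{\sum_{r\geq1}\ \sum_{j\geq r-1,\ 2j>r}A_{rj}\,\epsilon^{2j-r}y^r/r!\Big\}
=1+\sum_{l\geq1}\epsilon^l\widetilde P_l(y).
\end{equation}
Then $\widetilde P_l(0)=0$, and $\widetilde P_l$ has degree at most $3l$. It involves only
the $A_{rj}$ with $2j-r\leq l$, so for $l\leq2k$ it is the same for all $d\geq2k+1$.
Replacing each $y^r$ in $\widetilde P_l$ by the Hermite polynomial $He_{r-1}(x)$ gives
$h_l(x)$. The Fourier-Stieltjes transform of $\Psi_\ell$ is therefore
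\[
\widehat\Psi_\ell(\tau)=e^{-\tau^2/2}\Big\{1+\sum_{l=1}^\ell
n^{-l/2}\widetilde P_l(\im\tau)\Big\}.
\]
The $g_r$ are the polynomials in $x$ and the $A_{rj}$ for which
\begin{equation}\label{inv}
\Psi_\ell\Big(x+\sum_{r=1}^\ell n^{-r/2}g_r(x)\Big)=\Phi(x)+O(n^{-(\ell+1)/2})
\end{equation}
uniformly for bounded $x$ and $A_{rj}$. They are found one at a time by Taylor expansion.
The first are
\begin{align*}
h_1&=g_1=A_{11}+A_{32}He_2/6,\\
h_2&=(A_{11}^2+A_{22})He_1/2+(4A_{11}A_{32}+A_{43})He_3/24+A_{32}^2He_5/72,\\
g_2&=A_{22}x/2+A_{43}(x^3-3x)/24-A_{32}^2(2x^3-5x)/36.
\end{align*}

\section*{Appendix B: Proofs for Sections 2 and 4}
\stepcounter{section}

\subsection*{Proof of Theorem \ref{cum}}

For bounded $f_j$, the variables $\int f_j\,d(\widehat F-F)$ have mean zero. By
independence, any $b\geq2$ of them have joint cumulant
$n^{1-b}\int f_1\otimes\cdots\otimes f_b\,dK_b$. Expressing moments by cumulants, we see
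that the signed measure $E(\widehat F-F)^{\otimes|q|}$ is the sum over all diagrams $\pi$
of $n^{|\pi|-|q|}$ times the product of the measures $K_b$ of the blocks. Hence
\[
E\,T_{(q_1)}\cdots T_{(q_r)}=\sum_\pi n^{|\pi|-|q|}[q,\pi].
\]
The integrals exist and are bounded, by (C1) and H\"older's inequality. Indeed each
product of measures $K_b$ is a combination of laws of vectors of variables $X_j^*$, and
the absolute values of the coefficients have a bounded sum.

Each term factorizes over the connected components of its diagram. Since the
moment-cumulant relation determines the cumulants,
$\kappa(T_{(q_1)},\ldots,T_{(q_r)})$ is the same sum over connected diagrams only.
Multilinearity gives the formula for $a_{rj}$. A block of size $b$ reduces the number of
components by at most $b-1$, so $j=|q|-|\pi|\geq r-1$. There are no singletons, so
$|q|\leq2j$. Thus $j\geq1$ and $\max_uq_u\leq2j-r+1$. \qed

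\subsection*{Two lemmas}

From now on $C$ and $c$ are positive constants depending only on $k,d,B,\beta$. We may
take $n$ large, as (\ref{edge}) is trivial for bounded $n$. Dividing $T$ by
$a_{21}^{1/2}$, we may assume that $a_{21}=1$. Set
\[
Z=n^{1/2}\{\widehat\theta_d-T(F)\}=L+R,\qquad\varphi(\tau)=Ee^{\im\tau Z},
\]
where $L=n^{1/2}T_{(1)}=\sum_iL_i$ and $L_i=n^{-1/2}w_i\{T_F(X_i)-ET_F(X_i)\}$. With
$\sigma_i^2=EL_i^2$, we have $\sum\sigma_i^2=1$ and $\|L_i\|_p\leq Cn^{-1/2}$.

\begin{lemma}\label{count}
Let $\mathcal N\subset\{1,\ldots,n\}$ and $q\leq d$. For $\mathbf i\in\mathcal N^q$, let
$W_{\mathbf i}$ be a function of $X_{i_1},\ldots,X_{i_q}$ and of the $X_i$ with
$i\notin\mathcal N$. Suppose that $\|W_{\mathbf i}\|_p\leq1$, and that $W_{\mathbf i}$
integrates to zero over $X_i$ whenever $i$ occurs exactly once in $\mathbf i$. Then
$\|\sum W_{\mathbf i}\|_p\leq Cn^{q/2}$.
\end{lemma}

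\proof Expand the $p$th power, noting that $p$ is even. A term in which some index occurs
only once has mean zero. There are at most $Cn^{pq/2}$ other terms, and each has mean at
most 1 by H\"older's inequality. \qed

Let $\mu=\sum_{i\in\mathcal N}w_i(\delta_{X_i}-F_i)$, and let each of $G_1,\ldots,G_a$ be
$F_i$ or $\delta_{X_i}$ for some $i\notin\mathcal N$. By the lemma, (C1) and Jensen's
inequality, for $0\leq a\leq r\leq d$,
\begin{equation}\label{mom}
\|T[G_1,\ldots,G_a,\mu,\ldots,\mu]\|_p\leq Cn^{(r-a)/2},
\end{equation}
where $\mu$ occurs $r-a$ times. In particular $\|L\|_p\leq C$ and
$\|R\|_p\leq Cn^{-1/2}$.

Given at most $n$ independent random elements $\zeta_j$, say that $Q$ has {\it degree $d$}
if it is a finite sum of functions in $L^p$, each depending on at most $d$ of the
$\zeta_j$. Suppose that $\|Q\|_p\leq1$ and $l<M\leq p/2$. The Hoeffding decomposition
(Efron and Stein, 1981) writes $Q^l$ as an orthogonal sum of functions $Q_\alpha$ of
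$(\zeta_j)_{j\in\alpha}$, and only sets with $|\alpha|\leq dM$ occur. By the Cauchy-Schwarz
inequality,
\begin{equation}\label{hoef}
Q^l=\sum_{|\alpha|\leq dM}Q_\alpha,\qquad\sum_\alpha\|Q_\alpha\|_2\leq(n+1)^{dM/2}.
\end{equation}
The next lemma is a form of a standard device; see Callaert, Janssen and Veraverbeke
(1980).

\begin{lemma}\label{pert}
Let $Q$ be real of degree $d$ with $\|Q\|_p\leq1$, let $M\leq p/2$, and let
$\Lambda=\sum_j\Lambda_j(\zeta_j)$ be real. Then
\[
|Ee^{\im(\Lambda+Q)}|\leq\|Q\|_p^M
+Cn^{dM/2}\exp\Big\{-\sum_j(1-|Ee^{\im\Lambda_j}|)\Big\}.
\]
\end{lemma}

\proof Expand $e^{\im Q}$ to $M$ terms, with remainder at most $|Q|^M$. Apply
(\ref{hoef}) to each power $Q^l$. Then use
$|EQ_\alpha e^{\im\Lambda}|\leq\|Q_\alpha\|_2\prod_{j\notin\alpha}|Ee^{\im\Lambda_j}|$,
the inequality $y\leq e^{-(1-y)}$, and $|\alpha|\leq dM$. \qed

\subsection*{Low and moderate frequencies}

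The two lemmas here use only (C1).

\begin{lemma}\label{low}
Let $N=(k+1)(18d+30)$. For $|\tau|\leq n^{1/12}$,
\[
|\varphi(\tau)-\widehat\Psi_{2k}(\tau)|
\leq C|\tau|\{n^{-k-1}+n^{-k-1/2}(1+|\tau|^N)e^{-\tau^2/2}\}.
\]
\end{lemma}

\proof Note that $p\geq2N$. Put $M=3(k+1)$ and
$f(\tau)=\sum_{l<M}(\im\tau)^lE(R^le^{\im\tau L})/l!$. Then
\[
|\varphi(\tau)-f(\tau)|\leq C|\tau|^Mn^{-M/2}\leq C|\tau|n^{-k-1}.
\]

We show next that $f_*(\tau)=e^{\tau^2/2}f(\tau)$ is close to its Taylor polynomial of
degree $N-1$ at 0. In our range $|Ee^{\im\tau L_i}-1|\leq1/2$. So
$\lambda_i(\tau)=\log Ee^{\im\tau L_i}+\sigma_i^2\tau^2/2$ is well defined, and
$|\lambda_i^{(j)}|\leq Cn^{-j/2}$ for $3\leq j\leq N$. Also $\lambda_i$, $\lambda_i'$ and
$\lambda_i''$ vanish at 0. Hence
\[
\sum_i|\lambda_i^{(j)}(\tau)|\leq Cn^{-j/6},\qquad0\leq j\leq N.
\]
Apply (\ref{hoef}) with $Q=R$. The contribution of $Q_\alpha$ to $f_*$ is $\im^l/l!$ times
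\[
\tau^l\ \cdot\ E\Big[Q_\alpha\exp\sum_{i\in\alpha}(\im\tau L_i+\sigma_i^2\tau^2/2)\Big]
\ \cdot\ \exp\sum_{i\notin\alpha}\lambda_i(\tau).
\]
For $j\leq N$, the $j$th derivatives of these three factors are bounded by
$Cn^{(M-j)/6}$, $C\|Q_\alpha\|_2n^{-j/2}$ and $Cn^{-j/6}$, respectively. So
$|f_*^{(N)}|\leq Cn^{(d+1)M/2-N/6}$, and the Taylor remainder is at most
\[
C|\tau|n^{(d+1)M/2-N/12}=C|\tau|n^{-k-1}.
\]

It remains to identify the Taylor polynomial. For $j<N$,
\[
\varphi^{(j)}(0)-f^{(j)}(0)=\im^j\sum_{l=M}^j\binom jlER^lL^{j-l}=O(n^{-M/2}).
\]
So up to errors $O(n^{-M/2})$, its coefficients are those of $e^{\tau^2/2}\varphi(\tau)$.
By Theorem \ref{cum}, these are the coefficients of the left side of (\ref{formal}) at
$y=\im\tau$, $\epsilon=n^{-1/2}$. Each is a polynomial in $\epsilon$ with bounded degree
and coefficients. Discarding the powers above $\epsilon^{2k}$ changes it by
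$O(n^{-k-1/2})$, and leaves the corresponding coefficient of
$e^{\tau^2/2}\widehat\Psi_{2k}(\tau)$, a polynomial of degree at most $6k<N$. All the
constant terms equal 1. Multiplying by $e^{-\tau^2/2}$ completes the proof. \qed

\begin{lemma}\label{mid}
$|\varphi(\tau)|\leq Cn^{-k-1}$ for $n^{1/12}\leq|\tau|\leq n^{2/5}$.
\end{lemma}

\proof The inequality $\cos y\leq1-y^2/2+y^4/24$, applied to the difference of two
independent copies of $\tau L_i$, gives
\[
\sum_i(1-|Ee^{\im\tau L_i}|)\geq\tfrac12\sum_i(1-|Ee^{\im\tau L_i}|^2)
\geq\tau^2/2-C\tau^4/n\geq\tau^2/4.
\]
Also $\|\tau R\|_p\leq Cn^{-1/10}$. Apply Lemma \ref{pert} with $\Lambda=\tau L$,
$Q=\tau R$ and $M=10(k+1)$. \qed

\subsection*{High frequencies}

For a function on $\{0,1\}^k$, let $\Delta_r$ denote its value with the $r$th coordinate
set to 1 minus its value with that coordinate set to 0. Put
$\Delta_\alpha=\prod_{r\in\alpha}\Delta_r$ and $\Delta=\Delta_1\cdots\Delta_k$. Let
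$\oplus$ be coordinatewise addition modulo 2, and let $|u|=\sum u_r$. Set
$m=\lfloor n^{1/4}\rfloor$ and $c_1=2^{-k-2}\beta$.

\begin{lemma}\label{cubes}
Assume (C1) and (C3). Let $1\leq h\leq c_1n$ be an integer and put $\eta=h/n$. Then $J$
contains $m$ disjoint sets of $2^k$ indices, which can be labelled $(j,u)$ with
$1\leq j\leq m$ and $u\in\{0,1\}^k$, such that
\[
|\Delta_\alpha w_{j,u}|\leq C\eta^{|\alpha|}\ \mbox{ for all }\alpha,\qquad
|\omega_j|\geq c\eta^k,\ \mbox{ where }\omega_j=\Delta w_{j,u}.
\]
Here the differences are taken in $u$.
\end{lemma}

\proof List $J$ in increasing order of index in case (a), and of weight in case (b). We
have $|J|\geq\beta n/2\geq2^{k+1}h$. Cut the list into consecutive runs of length $2^kh$,
discarding any incomplete run, and cut each run into $h$ arithmetic progressions of step
$h$. This gives at least $2^{-k-1}|J|$ disjoint progressions of length $2^k$. Give the
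label $u$ to the term that is $\sum_r2^{r-1}u_r$ steps from the start of its progression.

In case (a), $\Delta_\alpha w_{j,u}$ is $\prod_{r\in\alpha}(2^{r-1}\eta)$ times an average
of $w^{(|\alpha|)}$ over points of $I$. Since $w^{(k)}$ has constant sign, any $m$ of the
progressions will do.

In case (b) the progressions are pairs, and each has $\omega_j\geq\beta\eta$. A gap
between successive ordered weights is spanned by at most $h$ pairs, so the sum of all the
$\omega_j$ is at most $2Bh$. There are at least $\beta n/8$ pairs. So at least half of them
have $\omega_j\leq32B\eta/\beta$, and we take $m$ of these. \qed

We call these $m$ sets {\it cubes}. The next lemma is the main step.

\begin{lemma}\label{high}
Under (C1), (C3) and (C4) there is a constant $\theta_0>0$, depending only on
$k,d,B,\beta$, such that $|\varphi(\tau)|\leq Cn^{-k-1}$ for
$n^{2/5}\leq|\tau|\leq\theta_0n^{k+1/2}$.
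\end{lemma}

\proof {\it Step 1: the scale.} We fix $\theta_0\leq1$ in Step 5. Let $h$ be the largest
integer in $[1,c_1n]$ for which
\[
\theta=|\tau|n^{-1/2}\eta^k\leq\theta_0,\qquad\eta=h/n.
\]
It exists because $h=1$ qualifies. If $h<\lfloor c_1n\rfloor$, then
$\theta>2^{-k}\theta_0$ by maximality. Otherwise $\theta\geq cn^{-1/10}$. In both cases
\begin{equation}\label{scale}
m\theta^2\geq cn^{1/20}.
\end{equation}
Take the cubes of Lemma \ref{cubes} for this $h$.

\medskip\noindent{\it Step 2: reflections.} Let $\nu_j$ be the measure given by (C4) for
the $j$th cube, and put $\rho=\beta^{2^k}$. The joint law of the observations in this cube
dominates $\rho\,\nu_j^{\otimes2^k}$. So we may construct the sample together with
variables $\gamma_j\in\{0,1\}$, independently for different cubes and independently of
the remaining observations, as follows: $P(\gamma_j=1)=\rho$, and given $\gamma_j=1$ the
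$X_{j,u}$ are independent with law $\nu_j$.

Let $\varepsilon=(\varepsilon_{jr})$ be an $m\times k$ array of independent fair bits,
independent of all these variables, with rows $\varepsilon_j$. Replacing each $X_{j,u}$ by
$X_{j,u\oplus\gamma_j\varepsilon_j}$ does not change the law of the sample. It replaces
$n(\widehat F-F)$ by $\mu+D(\varepsilon)$, where $\mu$ is the sum of
$w_i(\delta_{X_i}-F_i)$ over the indices outside the cubes, and
\begin{equation}\label{D}
D(\varepsilon)=\sum_{j,u}
\big(w_{j,u\oplus\gamma_j\varepsilon_j}\delta_{X_{j,u}}-w_{j,u}F_{j,u}\big).
\end{equation}
Write $Z(\varepsilon)=L(\varepsilon)+R(\varepsilon)$ for the resulting statistic. Its
characteristic function is $\varphi$.

\medskip\noindent{\it Step 3: differencing.} Let $\varepsilon'$ be an independent copy of
$\varepsilon$. For $z\in\{0,1\}^k$, let $\varepsilon^z$ take its $r$th column from
$\varepsilon$ if $z_r=0$, and from $\varepsilon'$ if $z_r=1$. From now on differences are
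taken in $z$, so $\Delta Z$ is the $k$-fold difference of $z\mapsto Z(\varepsilon^z)$.

If $U,U',V$ are independent, $U'$ is a copy of $U$, and $f$ is real, then
\[
|Ee^{\im f(U,V)}|^2\leq E\,|E(e^{\im f(U,V)}\mid V)|^2=Ee^{\im\{f(U',V)-f(U,V)\}}.
\]
Use this $k$ times, with $U$ equal to each column of $\varepsilon$ in turn and $V$ equal
to all the other variables then present. We obtain
\begin{equation}\label{box}
|\varphi(\tau)|^{2^k}\leq E\exp(\im\tau\Delta L+\im\tau\Delta R).
\end{equation}
The elements $\zeta_j=(\gamma_j,\varepsilon_j,\varepsilon_j',(X_{j,u})_u)$ and the
observations outside the cubes are independent, and $\Delta R$ has degree $d$ in them.

\medskip\noindent{\it Step 4: the nonlinear part.} By symmetry of the derivatives,
\[
\Delta R=n^{1/2}\sum_{r=2}^d\frac{n^{-r}}{r!}\sum_{a=1}^r\binom ra
\Delta\,T[\underbrace{D,\ldots,D}_{a},\underbrace{\mu,\ldots,\mu}_{r-a}].
\]
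The terms with $a=0$ do not depend on $z$, and so have dropped out. By (\ref{D}), $D$ is
a linear combination of $2^{k+1}m$ measures that do not depend on $z$. Each coefficient is
either constant or equal to $w_{j,u\oplus\gamma_j\varepsilon_j^z}$. The $r$th digit of the
label $u\oplus\gamma_j\varepsilon^z_j$ depends on $z$ only through $z_r$. So $\Delta_\alpha$
of this coefficient is either zero or, up to sign, one of the differences in Lemma
\ref{cubes}. It is therefore at most $C\eta^{|\alpha|}$ in modulus.

By the product rule
$\Delta_r(fg)=(\Delta_rf)\,g|_{z_r=1}+f|_{z_r=0}\,\Delta_rg$, the $k$-fold difference of
any product of $a\leq d$ coefficients is at most $C\eta^k$ in modulus. This holds for all
values of the random variables. Expanding the $a$ copies of $D$ and using (\ref{mom}) gives
\begin{equation}\label{nonlin}
\|\tau\Delta R\|_p\leq C|\tau|n^{1/2}\eta^k\sum_{r=2}^d\sum_{a=1}^r
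n^{-r}m^an^{(r-a)/2}\leq C\theta\,mn^{-1/2}\leq Cn^{-1/4}.
\end{equation}

\medskip\noindent{\it Step 5: the linear part.} Put
$\chi_j=\prod_r(\varepsilon'_{jr}-\varepsilon_{jr})$, which is nonzero with probability
$2^{-k}$. Since $(u_r\oplus\varepsilon'_{jr})-(u_r\oplus\varepsilon_{jr})
=(-1)^{u_r}(\varepsilon'_{jr}-\varepsilon_{jr})$, we have
\[
\Delta w_{j,u\oplus\gamma_j\varepsilon_j^z}=(-1)^{|u|}\gamma_j\chi_j\omega_j.
\]
Hence $\tau\Delta L=\sum_{j=1}^m\Lambda_j(\zeta_j)$, where
\[
\Lambda_j=y_j\gamma_j\chi_j\sum_u(-1)^{|u|}T_F(X_{j,u}),\qquad
y_j=\tau n^{-1/2}\omega_j,\qquad c\theta\leq|y_j|\leq C\theta.
\]
Let $\psi_j$ be the characteristic function of $T_F(x)$ under $\nu_j$. Half of the signs
$(-1)^{|u|}$ are positive, so
\[
Ee^{\im\Lambda_j}=1-2^{-k}\rho\,\{1-|\psi_j(y_j)|^{2^k}\}\geq0.
\]
Under $\nu_j$ the function $T_F(x)$ has variance at least $c$, and fourth moment at most
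$C$ because $\beta\nu_j\leq F_{j,u}$. So $|\psi_j(y)|^2\leq1-cy^2$ for $|y|\leq y_0$, where
$y_0$ depends only on $B$ and $\beta$. Choose $\theta_0$ so that $|y_j|\leq y_0$. Then by
(\ref{scale}),
\[
\sum_j(1-|Ee^{\im\Lambda_j}|)\geq cm\theta^2\geq cn^{1/20}.
\]
Apply Lemma \ref{pert} to (\ref{box}) with $M=2^{k+2}(k+1)$, and use (\ref{nonlin}). This
gives
\[
|\varphi(\tau)|^{2^k}\leq Cn^{-M/4}+Cn^{dM/2}\exp(-cn^{1/20})\leq Cn^{-2^k(k+1)},
\]
as required. \qed

\subsection*{Proof of Theorem \ref{main}}

The function $\Psi=\Psi_{2k}$ has bounded variation, limits 0 and 1 at $\mp\infty$, and
$|\Psi'|\leq C$. For such a function, Esseen's smoothing inequality (Petrov, 1975,
Chapter V, Section 1) states that, for all $\tau_0>0$,
\[
\sup_x|P(Z\leq x)-\Psi(x)|\leq
C\int_{-\tau_0}^{\tau_0}\frac{|\varphi(\tau)-\widehat\Psi(\tau)|}{|\tau|}\,d\tau
+\frac C{\tau_0}.
\]
Take $\tau_0=\theta_0n^{k+1/2}$. By Lemma \ref{low}, the range $|\tau|\leq n^{1/12}$
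contributes $O(n^{-k-1/2})$. On the rest of the range,
$|\widehat\Psi(\tau)|\leq C\exp(-n^{1/6}/4)$, so Lemmas \ref{mid} and \ref{high} bound the
contribution by $O(n^{-k-1}\log n)$. This proves (\ref{edge}) for $Z$. By (C2),
$|Y_n-Z|\leq Cn^{-k-1/2}$ outside an event of probability at most $Cn^{-k-1/2}$. Since
$\Psi'$ is bounded, (\ref{edge}) follows for $Y_n$.

Let $x_n=x+\sum_{r\leq2k}n^{-r/2}g_r(x)$ with $|x|\leq x_0$. For large $n$, $\Psi'$ is
bounded below by a positive constant on $[-x_0-1,x_0+1]$. So (\ref{edge}) and (\ref{inv})
give
\[
P_n(x_n-C'n^{-k-1/2})<\Phi(x)<P_n(x_n+C'n^{-k-1/2})
\]
for a large enough $C'$. This proves (\ref{cf}). \qed

\subsection*{Proof of Theorem \ref{trend}}

Only Lemma \ref{high} needs a new proof. Take $J=\{i:i/n\in I\}$, choose $h$ as in Step 1,
and take as cubes the progressions of case (a) of Lemma \ref{cubes}. The index labelled
$(j,u)$ then has time $t_{j,u}=t_{j,0}+\eta\sum_r2^{r-1}u_r\in I$. In Step 2 put
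$\gamma_j=1$ and exchange the $V$'s, so that $V_{j,u}$ is used at time
$t_{j,u\oplus\varepsilon_j}$. This preserves the law of the sample. Step 3 is unchanged,
with $V$'s in place of $X$'s in the $\zeta_j$.

For Step 4, condition on $\varepsilon$ and $\varepsilon'$. Each time
$t_{j,u\oplus\varepsilon_j^z}$ is an affine function of $z$ with slopes at most
$2^k\eta$. It extends to $z\in[0,1]^k$ with values in $I$. Expand the $a$ copies of $D$ into
at most $Cm^a$ terms. In each term, $z$ enters only through the first $a$ time arguments
of $\Gamma_r$. Write $\Delta$ of this kernel as
$\int_{[0,1]^k}\partial_{z_1}\cdots\partial_{z_k}\Gamma_r\,dz$. By the chain rule, the
integrand is a sum of at most $d^k$ partial derivatives of $\Gamma_r$ of order $k$, with
coefficients at most $C\eta^k$. For fixed $z$, apply Lemma \ref{count}, with the $V_i$ in
place of the $X_i$, to the sum over the $r-a$ remaining indices. By (C5) and Minkowski's
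integral inequality, each term has norm at most $C\eta^kn^{(r-a)/2}$. So (\ref{nonlin})
holds.

In Step 5 we now have
\[
\Lambda_j=\tau n^{-1/2}\eta^k\chi_j\sum_u(-1)^{|u|}\Omega_j(V_{j,u}),\qquad
\Omega_j(v)=\eta^{-k}\sum_u(-1)^{k-|u|}\Gamma_1(t_{j,u};v).
\]
The function $\Omega_j(v)$ is $2^{k(k-1)/2}$ times an average of
$\partial_t^k\Gamma_1(t;v)$ over points $t\in I$. By (C5), $\Omega_j(V_1)$ has a bounded
fourth moment. Its covariance with $f(V_1)$ is at least $c$, and so its variance is at
least $c^2$. The rest of Step 5 applies with $\rho=1$, $|y_j|=\theta$, and $\psi_j$ the
characteristic function of $\Omega_j(V_1)$. \qed

\end{document}
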